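\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\capa}{cap}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Memory Lower Bounds for Backward Splitting and Penalty Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

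\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how many vectors a splitting method must store in order to solve a strongly monotone inclusion with $m$ set-valued operators at the optimal rate. The methods may call the resolvents in any order, repeatedly, and with arbitrary predetermined step sizes and coefficients. Accuracy $\eps$ can be reached with $O(1/\eps)$ resolvent evaluations if and only if at least $m-1$ vectors are stored. Thus the minimal lifting number of Ryu and of Malitsky and Tam, so far known for stationary frugal methods, is the exact threshold for the optimal rate without either restriction. If the memory is bounded independently of $m$ and $\eps$, a power of $1/\eps$ is lost. For parallel penalty schemes, which discard their multipliers after a bounded number of steps, we show that the classical complexity $\eps^{-2}$ is optimal up to logarithms. None of these obstructions exists for subdifferentials. The proofs attach an electrical network to an arbitrary method and study its capacity.\vspace{1ex}

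\noindent\textbf{Key Words.} monotone inclusion, resolvent splitting, backward penalty scheme, minimal lifting, complexity lower bound, capacity\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 65K05, 90C60, 31C20

\section{Introduction and preliminaries}
\subsection{Motivation}
This article is about the relation between memory and speed for splitting methods applied to
\begin{equation}\label{eq:problem}
0\in x+\frac1m\sum_{i=1}^m A_ix,
\end{equation}
where $A_1,\dots,A_m$ are maximally monotone operators on a real Hilbert space, each available through its resolvents. This is a strongly monotone instance of the structured inclusion studied by Banert and Bo\c{t} \cite[Problem 3]{BB}, so lower bounds for \eqref{eq:problem} apply to that problem as well.

Two ways of handling a set-valued summand appear in \cite{BB}. One can store a dual variable for it. Or one can store nothing and take backward steps of vanishing length, as in the penalty schemes of \cite{ACP,BB} and, earlier, in \cite{Passty}. For \eqref{eq:problem}, the first way reaches accuracy $\eps$ with $O(\eps^{-1})$ evaluations of each resolvent and $m-1$ stored vectors. The second needs only two vectors, but $O(\eps^{-2})$ evaluations. We ask whether a better design could combine the speed of the first with the memory of the second.

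The known lower bounds do not answer this. Ryu \cite{Ryu} for $m=3$, and Malitsky and Tam \cite{MT} for all $m$, proved that a fixed point iteration which evaluates each resolvent exactly once (a \emph{frugal} one) must act on at least $m-1$ vectors. Forward steps were included in \cite{MBG}, and \cite{XZ} gives a recent account of methods with this \emph{minimal lifting}. These theorems concern the encoding of solutions as fixed points. They do not apply when the parameters vary, and then fewer vectors do suffice for convergence. Woodworth and Srebro \cite{WS} proved complexity bounds for convex minimization with unlimited memory, but these are attained with a bounded number of vectors by smoothing \cite{Nesterov}. Lower bounds on the number of stored bits, such as \cite{MSSV}, concern a single convex function with a subgradient oracle.

We first consider all methods built from resolvents and predetermined linear combinations. We show that with at most $m-2$ stored vectors the number of evaluations is at least of order
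\[
\frac1\eps\cdot\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}.
\]
Hence $m-1$ is the exact memory threshold for the optimal rate (Theorem \ref{thm:threshold}). With $d$ stored vectors, any bound on the number of evaluations per operator that is uniform in $m$ is at least of order $\eps^{-1-c/d}$, where $c>0$ is an absolute constant (Theorem \ref{thm:power}).

Next we consider parallel penalty schemes. These may store any number of averages, but they forget the data of the individual operators after at most $L$ steps. We prove that they need $\eps^{-2+o(1)}$ steps whenever $L=o(\ln(1/\eps)/\ln\ln(1/\eps))$ (Theorem \ref{thm:penalty}).

The proofs start from semidefinite duality, as used in performance estimation \cite{DT,RTBG}. The dual weights form a diagonally dominant matrix, of the kind known from the stability theory of repeated nonlinearities \cite{DRMJ}. Our contribution is to read this matrix as an electrical network on the set of resolvent evaluations. Its capacity measures the progress of the method. The submodularity of capacity turns energy estimates into estimates at single evaluations, where they can be compared with the dimension of the memory.

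The last section contains the upper bounds quoted above and the comparison with subdifferentials.

\subsection{Notation and preliminary results}
For monotone operators we follow \cite{BC}. The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. If $A$ is maximally monotone, then $J_A$ and $2J_A-\Id$ are everywhere defined and nonexpansive. Every monotone operator has a maximally monotone extension. We write $\NN=\{1,2,\dots\}$, $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. An \emph{interval} is a set of consecutive integers, and $\one$ is the constant function $1$.

The following notions are the finite versions of classical ones for Dirichlet forms \cite{FOT}. A \emph{network} on the set of \emph{nodes} $[N]$ is an inner product on $\RR^N$ of the form
\[
\Ee(f,g)=\sum_k w_kf(k)g(k)+\sum_{k<l}w_{kl}\,(f(k)-f(l))(g(k)-g(l)),\qquad w_k>0,\ w_{kl}\ge0 .
\]
Equivalently, its symmetric matrix has nonpositive off-diagonal entries and positive row sums. We put $\Ee(f)=\Ee(f,f)$, and orthogonality of functions on the nodes refers to $\Ee$. Comparing term by term gives
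\begin{equation}\label{eq:markov}
\Ee(|f|)\le\Ee(f),\qquad \Ee(\min\{f,1\})\le\Ee(f).
\end{equation}
The \emph{capacity} of $S\subseteq[N]$ is $\capa S=\min\{\Ee(f)\mid f\ge1\text{ on }S\}$. By \eqref{eq:markov}, the unique minimizer $U_S$ satisfies $U_S\le1$, with equality on $S$. The optimality conditions provide numbers $e_k\ge0$ such that
\begin{equation}\label{eq:charge}
\Ee(f,U_S)=\sum_{k\in S}e_kf(k)\qquad\text{for all }f\in\RR^N.
\end{equation}
The \emph{mass} of the node $k$ is $h_k=\capa[k]-\capa[k-1]\ge0$, and $h(S)=\sum_{k\in S}h_k$.

\begin{lemma}\label{lem:sub}
If $S\subseteq[k-1]$, then $\capa(S\cup\{k\})-\capa S\ge h_k$.
\end{lemma}
\begin{proof}
By the parallelogram law and \eqref{eq:markov},
\[
\Ee(\max\{f,g\})+\Ee(\min\{f,g\})=\tfrac12\Ee(f+g)+\tfrac12\Ee(|f-g|)\le\Ee(f)+\Ee(g).
\]
For $f=U_{S\cup\{k\}}$ and $g=U_{[k-1]}$, the left-hand side is at least $\capa[k]+\capa S$.
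\end{proof}

Let $\Ff_k$ be the space of functions vanishing on $[k]$, and let $U_k=U_{[k]}$. By \eqref{eq:charge}, $U_k\perp\Ff_k$. Therefore the functions
\[
\psi_k=U_k-U_{k-1}\in\Ff_{k-1}\cap\Ff_k^\perp
\]
are mutually orthogonal, and $\Ee(\psi_k)=h_k$.

Let $I=\{c+1,\dots,c'\}$. Each $f\in\RR^I$ has a unique extension $\tilde f\in\Ff_c\cap\Ff_{c'}^\perp$. We set
\[
\Ee_I(f,g)=\Ee(\tilde f,\tilde g),\qquad u_I=(\one-U_c)|_I=\sum_{k\in I}\psi_k|_I .
\]
Then $u_I\ge0$, $\Ee_I(u_I)=h(I)$, and $\Ee(F,\tilde g)=\Ee_I(F|_I,g)$ for all $F\in\Ff_c$. The next lemma is a variant of the weak capacitary inequality. It says that a function of small energy is small at most nodes, when nodes are counted by mass.

\begin{lemma}\label{lem:weak}
Let $f\in\RR^I$, $\theta>0$ and $T=\{k\in I\mid |f(k)|\ge\theta u_I(k)\}$. Then $h(T)\le\theta^{-2}\Ee_I(f)$.
\end{lemma}
\begin{proof}
The function $U_c+|\tilde f|/\theta$ is at least $1$ on $[c]\cup T$, and its two summands are orthogonal. Hence $\capa([c]\cup T)\le\capa[c]+\theta^{-2}\Ee_I(f)$. Adding the elements of $T$ to $[c]$ in increasing order, we get $\capa([c]\cup T)\ge\capa[c]+h(T)$ from Lemma \ref{lem:sub}.
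\end{proof}

\section{Backward schemes and their networks}
All our results concern the following problem.

\begin{problem}\label{prob}
Let $\Hh$ be an infinite-dimensional real Hilbert space, $m\ge2$, and let $A_1,\dots,A_m:\Hh\rightrightarrows\Hh$ be maximally monotone. Suppose that there are $x^*\in\Hh$ and \emph{multipliers} $v_i\in A_ix^*$ with $x^*=-\frac1m\sum_iv_i$, and put $\rho=(\frac1m\sum_i\norm{v_i}^2)^{1/2}$. The task is to approximate $x^*$, the unique solution of \eqref{eq:problem}.
\end{problem}

A \emph{backward scheme} with $N$ evaluations is a method of the following form.

\begin{algorithm}\label{alg:general}
Let $y_0=0\in\Hh^{d_0}$ and set for $k=1,\dots,N$
\begin{align*}
z_k&=E_ky_{k-1}\in\Hh,\\
p_k&=J_{\gamma_kA_{i_k}}z_k,\\
y_k&=F_ky_{k-1}+G_kp_k\in\Hh^{d_k}.
\end{align*}
The output is $\hat x=\sum_k\omega_kp_k$. The indices $i_k\in[m]$, the step sizes $\gamma_k>0$, the real matrices $E_k,F_k,G_k$ and the real numbers $\omega_k$ are arbitrary, but do not depend on the operators.
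\end{algorithm}

The scheme has \emph{accuracy} $\eps$ if $\norm{\hat x-x^*}\le\eps\rho$ for all data as in Problem \ref{prob}. Throughout, $0<\eps\le1/20$. For $d,b\in\NN$, the scheme has \emph{lifting $d$ with period $b$} if $d_k\le d$ whenever $k$ is a multiple of $bm$. The $bm$ evaluations between two consecutive multiples form an \emph{iteration}.

\begin{remark}
(a) A scheme that never stores more than $d$ vectors has lifting $d$ with period $1$, whatever the order of its evaluations. This includes methods with inner loops of any length. A frugal method with $d$-fold lifting in the sense of \cite{Ryu,MT} also has lifting $d$ with period $1$. Memory used within an iteration, or for accumulating the output, is not counted.

(b) All parameters may depend on $m$ and $\eps$. Forward steps for $\Id$, resolvents of $A_i^{-1}$, inertia, anchoring and restarts all fit into Algorithm \ref{alg:general}. So does \cite[Algorithm 1]{BB} with $D=\Id$, $B=N_C$ and $x_0=0$.
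\end{remark}

Put $a_k=(z_k-p_k)/\gamma_k\in A_{i_k}p_k$. If we replace the second line of Algorithm \ref{alg:general} by $p_k=z_k-\gamma_ka_k$ and regard the $a_k$ as free inputs, we obtain
\[
p=-Za,
\]
where $Z$ is a real lower triangular matrix with diagonal $(\gamma_k)$. We denote by $Z_I$ its principal submatrix on an interval $I$. The evaluations will be the nodes of a network. We call $i_k$ the \emph{colour} of $k$, write $V_i$ for the set of nodes of colour $i$, and $\chi_i$ for its characteristic function. A vector $v\in\RR^m$ is also regarded as the function $k\mapsto v_{i_k}$, while $\norm v$ remains its Euclidean norm in $\RR^m$.

\begin{lemma}\label{lem:cert}
For every backward scheme with accuracy $\eps$ there is a network on $[N]$, with $w_{kl}=0$ whenever $i_k\ne i_l$, such that
\begin{equation}\label{eq:cert}
\Ee(p-x\one,a-v)+(\omega^{\top}p-x)^2\le\frac{2\eps^2}{m}\norm v^2
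\end{equation}
for all $a\in\RR^N$ and $v\in\RR^m$, where $p=-Za$ and $x=-\frac1m\sum_iv_i$.
\end{lemma}
\begin{proof}
Consider the finite family $(Q_\alpha)$ of quadratic forms in $(a,v)$ consisting of
\[
Q_0=(\omega^\top p-x)^2-\frac{2\eps^2}{m}\norm v^2,
\]
the forms $(p_k-x)(a_k-v_{i_k})$, and the forms $(p_k-p_l)(a_k-a_l)$ for $k<l$ with $i_k=i_l$. We identify them with symmetric matrices and claim that no positive semidefinite matrix $X$ of trace $1$ satisfies $\operatorname{tr}(Q_\alpha X)\ge0$ for all $\alpha$.

Otherwise, write $X$ as the Gram matrix of vectors $a_k,v_i\in\Hh$ and define $p_k,x\in\Hh$ by the same formulas. Each set $\{(x,v_i)\}\cup\{(p_k,a_k)\mid k\in V_i\}$ is monotone, so it lies in the graph of a maximally monotone operator $A_i$. For these operators $x$ is the solution, and by induction the scheme generates exactly the points $p_k$. The inequality for $Q_0$ and the accuracy give $2\eps^2\rho^2\le\eps^2\rho^2$, so all $v_i$ vanish. Then all resolvents fix $0$, and hence $z_k=p_k=a_k=0$ for all $k$. This contradicts $\operatorname{tr}X=1$.

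The vectors $(\operatorname{tr}(Q_\alpha X))_\alpha$ thus form a compact convex set which misses the nonnegative orthant. By separation, some nonnegative combination of the $Q_\alpha$ is negative definite. After a small perturbation all its coefficients are positive. Dividing by the coefficient of $Q_0$ gives \eqref{eq:cert}.
\end{proof}

Fix any network with the properties in Lemma \ref{lem:cert}. Multiplication by $\chi_i$ is an orthogonal projection which leaves every $\Ff_k$ and $\Ff_k^\perp$ invariant. Hence different colours are orthogonal for each $\Ee_I$, and $\psi_k$ is supported in $V_{i_k}$. The following lemma shows that all colours gain mass at the same pace, and that \eqref{eq:cert} can be localized to intervals.

\begin{lemma}\label{lem:local}
There is $N_0\le N$ with $1/2\le h([N_0])\le1$ such that the following statements hold for all intervals $I\subseteq[N_0]$.
\begin{enumerate}
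\item[(i)] If $V$ is the union of $q$ of the sets $V_i$, then
$\bigl|h(I\cap V)-\frac qm h(I)\bigr|\le\frac{6\eps}{m}\sqrt{q(m-q)}$.
\item[(ii)] For $a\in\RR^I$, $v\in\RR^m$, $p=-Z_Ia$ and $x=-\frac1m\sum_iv_i$,
\[
\Ee_I(p-xu_I,\,a-vu_I)\le4x^2+\frac{4\eps^2}{m}\norm v^2 .
\]
\item[(iii)] $h_k\le22\gamma_k$ for all $k\le N_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $H(c)=(h([c]\cap V_i))_{i\in[m]}$ and $C_c=h([c])$. Let $I=\{c+1,\dots,c'\}\subseteq[N]$ be any interval, possibly empty, and let $a,v,p,x$ be as in (ii). Set $f=a-vu_I$ and $a'=v-vU_c+\tilde f$. Then $a'$ vanishes on $[c]$ and equals $a$ on $I$, so $p'=-Za'$ vanishes on $[c]$ and equals $p$ on $I$. We have
\[
p'-x\one=-xU_c+\bigl(p'-x(\one-U_c)\bigr),\qquad a'-v=-vU_c+\tilde f .
\]
The first summands lie in $\Ff_c^\perp$ and the second ones in $\Ff_c$. Thus \eqref{eq:cert} yields
\begin{equation}\label{eq:raw}
x\inpr v{H(c)}+\Ee_I(p-xu_I,a-vu_I)\le\frac{2\eps^2}{m}\norm v^2 .
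\end{equation}
Let $\Pi$ be the Euclidean projection of $\RR^m$ onto the vectors with sum zero. For $I=\emptyset$ and $v=w-x\one$ with $w=\Pi w$, inequality \eqref{eq:raw} reads $x\inpr w{H(c)}\le(C_c+2\eps^2)x^2+2\eps^2\norm w^2/m$. As this holds for all $x$ and $w$,
\begin{equation}\label{eq:sync}
\norm{\Pi H(c)}^2\le8\eps^2(C_c+2\eps^2)/m .
\end{equation}

Taking $a=0$ and $v=-\one$ in \eqref{eq:cert} gives $C_N=\Ee(\one)\ge1-2\eps^2$. Let $N_0$ be the first index with $C_{N_0}\ge1/2$. If $C_{N_0}>1$, then \eqref{eq:sync} at $N_0-1$ and $N_0$ gives $C_{N_0}/2<h_{N_0}\le6\eps C_{N_0}$, which is false. So $C_{N_0}\le1$, and $\norm{\Pi H(c)}\le3\eps/\sqrt m$ for $c\le N_0$.

This proves (i), because $\Pi$ maps the characteristic vector of $q$ colours to a vector of norm $\sqrt{q(m-q)/m}$. It also gives $-x\inpr v{H(c)}\le x^2+3\eps|x|\norm v/\sqrt m$, so (ii) follows from \eqref{eq:raw}. Finally, (ii) with $I=\{k\}$, $v=-\one$ and $a=-u_I/(2\gamma_k)$ gives $h_k/(4\gamma_k)-h_k/2\le5$. Since $h_k\le1$, this implies (iii).
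\end{proof}

\section{Backward schemes below minimal lifting}
In this section the scheme has accuracy $\eps$ and lifting $d$ with period $b$, and all intervals lie in $[N_0]$. The memory enters through one property only. Let $W$ be an interval starting at the first node of an iteration. Earlier inputs influence $W$ only through the stored vectors. Hence there is a subspace $Y_W\subseteq\RR^W$ with $\dim Y_W\le d$ such that
\begin{equation}\label{eq:memory}
p|_W+Z_W(a|_W)\in Y_W\qquad\text{whenever } I\supseteq W,\ a\in\RR^I,\ p=-Z_Ia .
\end{equation}

We will construct pairs $(a,p)$ by forward substitution. Suppose that $p+Z_Ia$ is given, and that at each node we prescribe either $p(k)$, or $a(k)-tp(k)$ for some $t>0$ depending on the node. Since $Z_I$ is lower triangular with positive diagonal, there is exactly one such pair, and it depends linearly on the given values.

The first construction approximates $u_I$ by a function which is driven by colour $m$ alone.

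\begin{lemma}\label{lem:g}
Let $p=-Z_Ia$ satisfy $p=u_I$ on $V_m$ and $a=p/\eps$ elsewhere, and put $g_I=p$. Then $\Ee_I(g_I-u_I)\le10m\eps$.
\end{lemma}
\begin{proof}
Take $v_i=1/\eps$ for $i<m$ and $v_m=-m-(m-1)/\eps$. Then $x=1$ and $\eps^2\norm v^2\le2m^2$. The function $p-u_I$ vanishes on $V_m$, and elsewhere $a-vu_I=(p-u_I)/\eps$. By Lemma \ref{lem:local}(ii), $\Ee_I(p-u_I)/\eps\le4+8m\le10m$.
\end{proof}

The second construction is a filter which distinguishes long intervals from short ones. Fix $t_1,\dots,t_{m-1}>0$. For $f\in\RR^I$ vanishing on $V_m$, let $p=-Z_Ia$ be determined by
\begin{equation}\label{eq:filter}
p=0\ \text{ on }V_m,\qquad a=t_ip+\sqrt{t_i}\,f\ \text{ on }V_i\quad(i<m).
\end{equation}
Define $R_If=f+\sqrt{t_i}\,p=a/\sqrt{t_i}$ on $V_i$ for $i<m$, and $R_If=0$ on $V_m$.

\begin{lemma}\label{lem:R}
The linear map $R_I$ satisfies $\Ee_I(R_If)\le\Ee_I(R_If,f)\le\Ee_I(f)$. Moreover, for $f=\chi_iu_I$ with $i<m$,
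\[
\Ee_I(R_If-f)\le4\eps^2t_i\qquad\text{and}\qquad\Ee_I(R_If)\le22|I|^2/t_i .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:local}(ii) with $v=0$ gives $\Ee_I(R_If-f,R_If)=\Ee_I(p,a)\le0$. Together with the Cauchy--Schwarz inequality, this proves the first claim.

Now let $f=\chi_iu_I$. Take $v_i=\sqrt{t_i}=-v_m$, with all other components zero, so that $x=0$. Then
\[
\Ee_I(R_If-f)=\Ee_I(p,a-vu_I)\le8\eps^2t_i/m\le4\eps^2t_i .
\]
For the last bound, write $f=\sum_{k\in I\cap V_i}\psi_k$ on $I$. By forward substitution, $R_I\psi_k-\psi_k/(1+t_i\gamma_k)$ vanishes at all nodes up to $k$, so it is orthogonal to $\psi_k$. Thus
\[
\Ee_I(R_I\psi_k,\psi_k)=\frac{h_k}{1+t_i\gamma_k}\le\frac{22}{t_i}
\]
by Lemma \ref{lem:local}(iii). The quadratic form $\varphi\mapsto\Ee_I(R_I\varphi,\varphi)$ is nonnegative, so its square root is subadditive. Hence $\Ee_I(R_If)\le\Ee_I(R_If,f)\le22|I|^2/t_i$.
\end{proof}

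The main estimate involves integers $q,n,K$ subject to the following hypotheses. Here $\pi$ denotes the probability of at least $d+1$ successes in $q$ independent trials with success probability $1/n$.
\begin{equation}\label{eq:H}
\left.
\begin{array}{ll}
\text{(i)}& d<q<m\text{ and }n\ge d+20b;\\
\text{(ii)}& K\text{ is a multiple of }bm\text{ and }K\ge10^8m^9n^5/\pi;\\
\text{(iii)}& \eps\le K^{-2n}.
\end{array}\right\}\tag{H}
\end{equation}

\begin{proposition}\label{prop:main}
If \eqref{eq:H} holds, then
\[
N>\frac{m(n-d)}{240\,\eps}\sqrt{\frac{m-q}{q}} .
\]
\end{proposition}
\begin{proof}
Put $\Delta=12\eps\sqrt{q/(m-q)}$ and suppose, to the contrary, that $N\le m(n-d)/(20\Delta)$. Then
\[
N\le m^2n/\eps\qquad\text{and}\qquad\Delta\le12\eps\sqrt m\le1/8 .
\]
We will find a short interval and $d+1$ inputs which vanish on it, but whose filtered versions are linearly independent on it. This will contradict \eqref{eq:memory}.

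For $j\in[n]$, divide $[N_0]$ from the left into \emph{$j$-blocks} of length $K^{2j}$, the last one possibly shorter. These partitions are nested, and each block starts at the first node of an iteration. By \eqref{eq:H}(iii) there are at most $2m^2n/(\eps K^{2j})$ $j$-blocks. Call a node \emph{heavy} if $h_k\ge\eps/(100m^3n)$. The other nodes have total mass at most $1/(100m)$.

\emph{Step 1: choice of windows.} Lemma \ref{lem:local}(i), for one node and one colour, gives $h_k\le6\eps/\sqrt{m-1}\le\Delta/2$ for $k\le N_0$. So we can cut $[N_0]$ into consecutive intervals of mass between $\Delta$ and $3\Delta/2$, called \emph{windows}, and a remainder of mass less than $\Delta$. The number of windows lies between $1/(4\Delta)$ and $1/\Delta$.

Extend each window to the left up to the first node of the iteration in which it starts. The extended windows have total length at most $N+bm/\Delta\le m(n-d)/(10\Delta)$. Some colour therefore occurs in them at most $(n-d)/(10\Delta)$ times, counted with multiplicity. After relabelling, this is colour $m$. We discard three kinds of windows.
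\begin{enumerate}
\item[(a)] Windows whose extension contains at least $n-d$ nodes of colour $m$. There are at most $1/(10\Delta)$ of them.
\item[(b)] Windows not contained in a $1$-block. There are at most $N/K^2\le1/(50\Delta)$ of them.
\item[(c)] Windows whose heavy nodes have fewer than $q$ colours other than $m$. All heavy nodes of such a window belong to some set of $q$ colours. By Lemma \ref{lem:local}(i), the remaining colours have mass at least
\[
\Bigl(1-\frac qm\Bigr)\Delta-\frac{6\eps}{m}\sqrt{q(m-q)}=\Bigl(1-\frac qm\Bigr)\frac\Delta2\ge\frac{\Delta}{2m}
\]
in the window. So there are at most $1/(50\Delta)$ such windows.
\end{enumerate}
At least $1/(10\Delta)$ windows remain. In each of them we \emph{mark} $q$ heavy nodes of distinct colours other than $m$.

\emph{Step 2: a linear relation.} Let $W$ be the extension of a remaining window. It lies in a $j$-block $I_j$ for every $j\in[n]$. By \eqref{eq:memory} and forward substitution on $W$, the function $g_{I_j}|_W$ is determined by an element of $Y_W$ and by the values of $u_{I_j}$ on $W\cap V_m$, through a linear map independent of $j$. These $n$ functions thus lie in a space of dimension at most $d+|W\cap V_m|<n$. Fix $\xi\in\RR^n\setminus\{0\}$ with
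\begin{equation}\label{eq:relation}
\sum_{j=1}^n\xi_j\,g_{I_j}|_W=0 .
\end{equation}
For each marked node $k$ of the window, let $s(k)\in[n]$ be an index $s$ maximizing $|\sum_{j\ge s}\xi_ju_{I_j}(k)|$, and put $\sigma(k)=\sum_{j\ge s(k)}\xi_ju_{I_j}(k)$. Then
\begin{equation}\label{eq:sigma}
\sum_{j=1}^n|\xi_j|\,u_{I_j}(k)\le2n|\sigma(k)| .
\end{equation}

\emph{Step 3: choice of the filter.} Draw $s_1,\dots,s_{m-1}$ independently and uniformly from $[n]$. Call a remaining window \emph{matched} if $s_{i_k}=s(k)$ for at least $d+1$ of its marked nodes. This happens with probability $\pi$. We can therefore fix $s_1,\dots,s_{m-1}$ so that at least $\pi/(10\Delta)$ windows are matched.

Put $t_i=K^{2s_i-1}/\eps$. For a $j$-block $I$ and $i<m$, define
\[
r_{I,i}=\begin{cases}R_I(\chi_ig_I)-\chi_iu_I,&\text{if }j\ge s_i,\\ R_I(\chi_ig_I),&\text{if }j<s_i.\end{cases}
\]
In the first case $4\eps^2t_i\le4\eps K^{2j-1}$, and in the second $22|I|^2/t_i\le22\eps K^{2j-1}$. Lemmas \ref{lem:g} and \ref{lem:R} give
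\[
\Ee_I(r_{I,i})\le20m\eps+44\eps K^{2j-1}\le50\eps K^{2j-1}.
\]
Call a node $k$ \emph{bad} if $|r_{I,i}(k)|\ge u_I(k)/(4mn)$ for some $i<m$ and some block $I\ni k$. By Lemma \ref{lem:weak}, the bad nodes have mass at most
\[
16m^2n^2\cdot m\sum_{j=1}^n\frac{2m^2n}{\eps K^{2j}}\cdot50\eps K^{2j-1}=\frac{1600m^5n^4}{K}.
\]
Hence the number of heavy bad nodes is at most
\[
\frac{160000\,m^8n^5}{K\eps}<\frac{\pi}{120\,\eps\sqrt m}\le\frac{\pi}{10\Delta}.
\]
The windows are disjoint, so some matched window has no bad marked node.

\emph{Step 4: the contradiction.} Take such a window, with $W$, $I_j$ and $\xi$ as in Step 2. For $i<m$ put
\[
f_i=\sum_{j=1}^n\xi_j\,R_{I_j}(\chi_ig_{I_j})|_W .
\]
Form the same linear combination of the restrictions to $W$ of the pairs defined by \eqref{eq:filter}. By \eqref{eq:memory} and \eqref{eq:relation}, the resulting pair $(a,p)$ satisfies
\[
p+Z_Wa\in Y_W,\qquad p=0\text{ on }V_m,\qquad a=t_lp\text{ on }V_l\quad(l<m),
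\]
and $f_i=\sqrt{t_l}\,p$ on $V_l$ for $l<m$, while $f_i=0$ on $V_m$. These conditions do not depend on $i$. So $f_1,\dots,f_{m-1}$ span a space of dimension at most $d$.

Now choose $d+1$ marked nodes $k$ of the window with $s_{i_k}=s(k)$. None is bad, so $u_{I_j}(k)>0$ for all $j$, and $\sigma(k)\ne0$ by \eqref{eq:sigma}. Moreover,
\[
\bigl|f_i(k)-\chi_i(k)\sigma(k)\bigr|=\Bigl|\sum_{j=1}^n\xi_j\,r_{I_j,i}(k)\Bigr|\le\frac{|\sigma(k)|}{2m}.
\]
Consider the square matrix $(f_i(k)/\sigma(k))$, where $k$ runs through the chosen nodes and $i$ through their colours. It has order $d+1<m$ and differs from the identity by at most $1/(2m)$ in each entry. It is therefore invertible, and the $f_i$ span a space of dimension at least $d+1$. This is a contradiction.
\end{proof}

We can now identify the memory threshold for the optimal rate.

\begin{theorem}\label{thm:threshold}
Let $m\ge2$ and $d,b\in\NN$. Denote by $N(\eps)$ the least number of evaluations of a backward scheme with accuracy $\eps$ and lifting $d$ with period $b$. Then $N(\eps)=O(1/\eps)$ as $\eps\to0$ if and only if $d\ge m-1$. More precisely:
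\begin{enumerate}
\item[(i)] if $d\ge m-1$, then $N(\eps)\le m\lceil3/\eps\rceil$;
\item[(ii)] if $d\le m-2$, then there is $c_m>0$ such that, for all sufficiently small $\eps$,
\[
N(\eps)\ge\frac{c_m}{\eps}\cdot\frac{\ln(1/\eps)}{\ln\ln(1/\eps)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) is proved in Example \ref{ex:fast}. For (ii), put $\ell=\ln(1/\eps)$ and
\[
q=d+1,\qquad n=\Bigl\lfloor\frac{\ell}{2(d+7)\ln\ell}\Bigr\rfloor,\qquad K=10^8bm^9n^{d+6}.
\]
Then $q<m$ and $\pi=n^{-d-1}$. For small $\eps$ we have $n\ge d+20b$ and $K\le n^{d+7}\le\ell^{d+7}$, so $2n\ln K\le\ell$. Thus \eqref{eq:H} holds, and Proposition \ref{prop:main} gives the claim.
\end{proof}

When the memory is much smaller than the number of operators, the loss is polynomial.

\begin{theorem}\label{thm:power}
Let $8(d+20)^2\le m\le\eps^{-1/(28(d+20))}$. Every backward scheme with accuracy $\eps$ and lifting $d$ with period $1$ satisfies
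\[
\frac Nm>\frac{\sqrt m}{34(d+20)}\cdot\frac1\eps .
\]
\end{theorem}
\begin{proof}
Take $n=d+20$, $q=4n^2\le m/2$ and $K=m^{14}$. The number of successes has mean $4n$ and variance at most $4n$, so $\pi\ge1/2$ by Chebyshev's inequality. Since $m^5\ge8^5n^{10}\ge2\cdot10^8n^5$, the hypotheses \eqref{eq:H} hold. Proposition \ref{prop:main} gives $N>\frac{m}{12\eps}\sqrt{m/(8n^2)}$.
\end{proof}

\begin{remark}
Without a memory restriction, $N/m=O(1/\eps)$ is possible uniformly in $m$. Theorem \ref{thm:power} has two consequences for bounds that are uniform in $m$.

(a) For fixed $d$, the largest admissible $m$ shows that $N/m$ must be at least of order $\eps^{-1-1/(56(d+20))}$.

(b) Let $C\ge1$ and $\ell=\ln(1/\eps)$. If a lifting $d=d(\eps)$ allows $N/m\le\eps^{-1}\ell^{C}$ for all $m$, then $d$ is at least of order $\ell/\ln\ell$. Indeed, take $m=\lceil\ell^{2C+4}\rceil$. For small $\eps$, the theorem excludes $28(d+20)\ln m\le\ell$.
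\end{remark}

\section{Penalty schemes with several backward steps}
We now turn to schemes which treat all operators alike and keep no long-term multipliers. For them we determine the exact exponent. Let $L\in\NN$, divide $[M]$ into intervals of length at most $L$, called \emph{rounds}, and write $l\sim k$ if $l$ and $k$ lie in the same round.

\begin{algorithm}\label{alg:penalty}
Set for $k=1,\dots,M$
\begin{align*}
p_k^i&=J_{\gamma_kA_i}\Bigl(\sum_{l<k}\alpha_{kl}\,\bar p_l+\sum_{l<k,\ l\sim k}\beta_{kl}\,p_l^i\Bigr),\qquad i=1,\dots,m,\\
\bar p_k&=\frac1m\sum_{i=1}^mp_k^i .
\end{align*}
The output is $\hat x=\sum_k\omega_k\bar p_k$. The step sizes $\gamma_k>0$ and the real coefficients are arbitrary, but do not depend on the operators.
\end{algorithm}

\begin{remark}
For $L=1$ these are the methods which evaluate the penalty operators $\frac1m\sum_i\gamma^{-1}(\Id-J_{\gamma A_i})$, for any $\gamma>0$, and combine the results linearly. When the $A_i$ are normal cones, this is the gradient of the usual quadratic penalty. For $L>1$ a multiplier may be built up within a round, or recomputed from old averages. There is no bound on the number of stored averages.
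\end{remark}

Since a round contains at most $L$ step sizes, they leave gaps. The following lemma exploits such a gap. The bisection at the end of its proof is the classical device for triangular truncation \cite{KP}.

\begin{lemma}\label{lem:gap}
Let $\Ee$ be a network on $[M]$. Let $\Gamma$ be a lower triangular matrix with positive diagonal $(\gamma_k)$, with $\Gamma_{kl}=0$ unless $l\sim k$, and with $\Ee(\Gamma f,f)\ge0$ for all $f$. Let $K\ge4L$ and $\lambda>0$, and suppose that no $\gamma_k$ lies in $(\lambda K^{-4},\lambda K^4)$. Then
\[
\Bigl|\Ee\bigl(\Gamma(\lambda+\Gamma)^{-1}\one,\one\bigr)-\sum_k\frac{\gamma_k}{\lambda+\gamma_k}h_k\Bigr|\le\frac{27\lceil\log_2M\rceil}{K^2}\,\Ee(\one).
\]
\end{lemma}
\begin{proof}
By scaling we may assume $\lambda=1$. Extend $\Ee$ to a complex inner product, linear in the first argument, and put $Q(z)=\Gamma(z+\Gamma)^{-1}$. Substituting $f=(z+\Gamma)g$ and using $\operatorname{Re}\Ee(\Gamma g,g)\ge0$, we find
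\begin{equation}\label{eq:Q}
\Ee(Q(z)f)\le\Ee(f)\quad\text{for }z\ge0,\qquad\operatorname{Im}\Ee(Q(\ii)f,f)\le0 .
\end{equation}
For $I=\{c+1,\dots,c'\}$ let $\psi_I=U_{c'}-U_c$ and $\phi_I(z)=\Ee(Q(z)\psi_I,\psi_I)$. We first show that $\phi_I$ is nearly constant on the unit circle.

By \eqref{eq:charge} there are $e_k\ge0$ with $\Ee(f,\psi_I)=\sum_ke_kf(k)$ for all $f\in\Ff_c$. The function $Q(z)\psi_I$ vanishes on $[c]$. Its value $r_k(z)$ at the node $k$ is rational in $z$, has denominator $\prod_{l\sim k}(z+\gamma_l)$, and vanishes at infinity. We have $\phi_I=\sum_ke_kr_k$, and by \eqref{eq:markov} and \eqref{eq:Q},
\[
\sum_ke_k|r_k(z)|=\Ee(|Q(z)\psi_I|,\psi_I)\le h(I)\qquad\text{for }z\ge0 .
\]
Let $B_k(\zeta)=\prod_{l\sim k}(\sqrt{\gamma_l}-\zeta)/(\sqrt{\gamma_l}+\zeta)$. Then $B_k(\zeta)r_k(-\zeta^2)$ has no poles in $\operatorname{Re}\zeta\ge0$, and $|B_k|=1$ on the imaginary axis. The maximum principle for subharmonic functions gives
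\[
\sum_ke_k\,|B_k(\zeta)\,r_k(-\zeta^2)|\le h(I)\qquad\text{for }\operatorname{Re}\zeta\ge0 .
\]
If $K^{-1}\le|\zeta|\le K$, the gap assumption implies $|B_k(\zeta)|\ge(1-2/K)^L\ge1/2$. So $\phi_I$ is holomorphic and bounded by $2h(I)$ on $K^{-2}\le|z|\le K^2$. Its $j$th Laurent coefficient is therefore bounded by $2h(I)K^{-2|j|}$, whence
\begin{equation}\label{eq:const}
|\phi_I(\ii)-\phi_I(1)|\le\delta\,h(I),\qquad\delta=9K^{-2}.
\end{equation}

Split $I$ into a left interval $I_1$ and a right interval $I_2$. By triangularity, $\Ee(Q(z)\psi_{I_2},\psi_{I_1})=0$. Hence
\[
\eta(z):=\phi_I(z)-\phi_{I_1}(z)-\phi_{I_2}(z)=\Ee(Q(z)\psi_{I_1},\psi_{I_2}).
\]
Apply the second inequality of \eqref{eq:Q} to $f=\psi_{I_1}\pm\ii\psi_{I_2}$. Since $\phi_{I_1}(1)$ and $\phi_{I_2}(1)$ are real, \eqref{eq:const} gives
\[
|\operatorname{Re}\eta(\ii)|\le|\operatorname{Im}(\phi_{I_1}(\ii)+\phi_{I_2}(\ii))|\le\delta h(I).
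\]
As $\eta(1)$ is real and $|\eta(1)-\eta(\ii)|\le2\delta h(I)$, we obtain $|\eta(1)|\le3\delta h(I)$.

Now bisect $[M]$ repeatedly down to single nodes. Each of the $\lceil\log_2M\rceil$ generations contributes an error of at most $3\delta\,\Ee(\one)$. The claim follows from $\psi_{[M]}=\one$ and $\phi_{\{k\}}(1)=h_k\gamma_k/(1+\gamma_k)$.
\end{proof}

\begin{theorem}\label{thm:penalty}
If Algorithm \ref{alg:penalty} has accuracy $\eps$ for some even $m$, then
\[
M>\frac{1}{176\,\eps^{2}}\Bigl(50L\sqrt{\log_2(1/\eps)}\Bigr)^{-16L}.
\]
In particular, $M\ge\eps^{-2+o(1)}$ whenever $L=o(\ln(1/\eps)/\ln\ln(1/\eps))$.
\end{theorem}
\begin{proof}
By repeating each of two operators $m/2$ times, we may assume $m=2$. The method is then a backward scheme with nodes $(k,i)$ in lexicographic order. It is invariant under the exchange of the two colours, so this exchange preserves \eqref{eq:cert}. By averaging, we may take the network of Lemma \ref{lem:cert} to consist of two copies of one network $\Ee^0$ on $[M]$. Both $(k,1)$ and $(k,2)$ then have the mass $h_k$ of the node $k$ in $\Ee^0$. Lemma \ref{lem:local} provides $k_0$ with
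\[
1/4\le h([k_0])\le1\qquad\text{and}\qquad h_k\le22\gamma_k\quad\text{for }k\le k_0 .
\]
In \eqref{eq:cert}, take the inputs $a$ and $-a$ for the two colours, and $v=(\nu,-\nu)$. All averages $\bar p_k$ vanish, so $p^1=-p^2=-\Gamma a$, where $\Gamma$ is lower triangular with diagonal $(\gamma_k)$ and $\Gamma_{kl}=0$ unless $l\sim k$. Therefore
\begin{equation}\label{eq:private}
\Ee^0(\Gamma a,\nu\one-a)\le\eps^2\nu^2\qquad\text{for all }a\in\RR^M,\ \nu\in\RR .
\end{equation}

Put $K=50L\sqrt{\log_2(1/\eps)}$ and suppose that $M\le\eps^{-2}K^{-16L}/176$. Call $k\le k_0$ \emph{large} if $\gamma_k\ge\eps^2K^{16L}$. The other nodes of $[k_0]$ have mass at most $22/176=1/8$, so the large ones have mass at least $1/8$. The step sizes of each round avoid at least half of the $2L$ disjoint sets
\[
(\eps^2K^{8j-8},\,\eps^2K^{8j}),\qquad j=1,\dots,2L .
\]
Hence there is a $j$ such that the rounds avoiding the $j$th set contain large nodes of total mass at least $1/16$. Let $S$ be the union of these rounds, intersected with $[k_0]$, and let $\lambda=\eps^2K^{8j-4}$.

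We now remove all other nodes. For $f\in\RR^S$ put $\Ee^S(f)=\min\{\Ee^0(F)\mid F|_S=f\}$. The matrix of $\Ee^S$ is a Schur complement. Eliminating one node preserves nonpositive off-diagonal entries and positive row sums, so $\Ee^S$ is a network. Subsets of $S$ have the same capacity in $\Ee^S$ as in $\Ee^0$. Thus $\Ee^S(\one)\le1$, and by Lemma \ref{lem:sub} the masses $h_k^S$ of $\Ee^S$ satisfy $h_k^S\ge h_k$.

We have $(\Gamma a)|_S=\Gamma_S(a|_S)$, where $\Gamma_S$ is the principal submatrix on $S$. The minimizing extension of a function on $S$ is orthogonal to all functions vanishing on $S$. Choosing $\nu\one-a$ to be such an extension shows that \eqref{eq:private} also holds for $\Ee^S$ and $\Gamma_S$. Its case $\nu=0$ shows that Lemma \ref{lem:gap} applies.

Let $f=\Gamma_S(\lambda+\Gamma_S)^{-1}\one$. For $a=\one-f$ we have $\Gamma_Sa=\lambda f$, so the case $\nu=1$ gives $\Ee^S(f)\le\eps^2/\lambda\le K^{-4}$. Since $\lceil\log_2|S|\rceil\le2\log_2(1/\eps)$, Lemma \ref{lem:gap} yields
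\[
\frac1{32}\le\sum_{k\in S}\frac{\gamma_k}{\lambda+\gamma_k}h_k^S\le\frac{1+54\log_2(1/\eps)}{K^2}\le\frac{55}{2500},
\]
which is false.
\end{proof}

\section{Examples}
We conclude with three schemes against which the lower bounds can be measured. They adapt known methods, and we include the short proofs for our normalization. Note that $\norm{x^*}\le\rho$ and $\frac1m\sum_i\norm{x^*+v_i}^2\le\rho^2$.

\begin{example}\label{ex:slow}
Consider the parallel version of the vanishing-step scheme of \cite{Passty,BB}:
\[
x_0=0,\qquad x_n=\frac1m\sum_{i=1}^mJ_{A_i/n}\bigl((1-\tfrac1n)x_{n-1}\bigr).
\]
Since $x^*=J_{A_i/n}(x^*+v_i/n)$ and $\sum_i(x^*+v_i)=0$,
\[
n^2\norm{x_n-x^*}^2\le\frac1m\sum_i\norm{(n-1)(x_{n-1}-x^*)-(x^*+v_i)}^2\le(n-1)^2\norm{x_{n-1}-x^*}^2+\rho^2 .
\]
Thus $\norm{x_n-x^*}\le\rho/\sqrt n$. The scheme stores two vectors and is an instance of Algorithm \ref{alg:penalty} with $L=1$. Hence the exponent $2$ in Theorem \ref{thm:penalty} is exact.
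\end{example}

\begin{example}\label{ex:fast}
We combine the Peaceman--Rachford iteration in the reduced product space of \cite{Campoy} with decreasing step sizes in the spirit of \cite{DY}. Store $y_1,\dots,y_{m-1}\in\Hh$, initially zero. In sweep $n\ge1$ put $\tau_n=1/(n(m-1)+m)$ and perform
\begin{align*}
x_n&=J_{\tau_nA_m}\Bigl(n\tau_n\sum_{i<m}y_i\Bigr),\\
y_i&\leftarrow x_n-\tfrac{n}{n+1}(y_i-x_n)&&(i<m),\\
y_i&\leftarrow2J_{A_i/(n+1)}y_i-y_i&&(i<m).
\end{align*}
This is a backward scheme with $d_k=m-1$ for all $k$. With the values of $y_i$ at the start of the sweep, let
\[
e=x_n-x^*,\qquad c_i=n(y_i-x_n)+v_i,\qquad\Phi_n=\sum_{i<m}\norm{n(y_i-x^*)+v_i}^2=\sum_{i<m}\norm{ne+c_i}^2 .
\]
The definition of $x_n$ gives $\sum_ic_i\in A_mx_n-v_m+me$, so $\inpr e{\sum_ic_i}\ge m\norm e^2$. The last line of the sweep is nonexpansive and maps $x^*+v_i/(n+1)$ to $x^*-v_i/(n+1)$. Therefore
\[
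\Phi_{n+1}\le\sum_{i<m}\norm{(n+1)e-c_i}^2=\Phi_n+(2n+1)\Bigl((m-1)\norm e^2-2\Bigl\langle e,\sum_{i<m}c_i\Bigr\rangle\Bigr)\le\Phi_n .
\]
It follows that $(m-1)n^2\norm e^2\le\Phi_n\le\Phi_1\le4m\rho^2$, and so $\norm{x_n-x^*}\le3\rho/n$. This proves Theorem \ref{thm:threshold}(i).
\end{example}

\begin{example}\label{ex:convex}
Suppose that all $A_i$ are subdifferentials of proper, convex and lower semicontinuous functions. We follow the smoothing argument of \cite{Nesterov,WS}. The operator
\[
\Id+\frac1m\sum_i\gamma^{-1}(\Id-J_{\gamma A_i})
\]
is $(1+1/\gamma)$-Lipschitz continuous and is the gradient of a $1$-strongly convex function. Let $x_\gamma$ be its zero and $a_i=\gamma^{-1}(x_\gamma-J_{\gamma A_i}x_\gamma)$. Monotonicity gives
\[
\norm{x_\gamma-x^*}^2\le\frac\gamma m\sum_i\inpr{a_i}{v_i-a_i}\le\frac{\gamma\rho^2}4 .
\]
In $k$ steps the accelerated gradient method reduces the distance to $x_\gamma$ by the factor $2\sqrt{1+1/\gamma}/(k+1)$, by \cite[Theorem 4.4]{BT} and strong convexity. Start from $0$ and run $15\cdot2^j$ steps with $\gamma=4^{-j}$, for $j=1,2,\dots$ in turn. By induction, stage $j$ ends within $2^{-j}\rho$ of $x^*$. So accuracy $\eps$ is reached with $O(1/\eps)$ evaluations per operator, three stored vectors and $L=1$. All three theorems therefore fail on the class of subdifferentials, and they separate monotone inclusions from convex minimization.
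\end{example}

\begin{remark}
The threshold $m-1$ in Theorem \ref{thm:threshold} and the exponent $2$ in Theorem \ref{thm:penalty} are sharp. We do not claim this for the size of the loss in Theorems \ref{thm:threshold} and \ref{thm:power}. In particular, we do not know whether a general backward scheme with a fixed number of vectors can improve on the exponent $2$ uniformly in $m$. Randomized methods, and methods whose coefficients depend on the iterates, are not covered by Lemma \ref{lem:cert}.
\end{remark}

\end{document}
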